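# Stateless Private Cut Oracles: The Cost of Queries and of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Eliáš, Kapralov, Kulkarni and Lee privately release all cuts of a graph with $n$ vertices and total weight $m$ with additive error $\tilde O(\sqrt{mn/\epsilon})$. Their matching lower bound reads exponentially many answers. A server that remembers past queries can answer polynomially many with error about $\sqrt n$ times smaller. We determine how much of this gain is available without memory, in the range $n\le\epsilon m\le n^2$ and for $\delta\le\epsilon/n$.

A stateless oracle that is private and accurate against polynomial-time analysts making $k$ adaptive queries must have error $\Omega(\min\{\sqrt k/\epsilon,\sqrt{mn/\epsilon}\})$. In particular, no published, efficiently evaluable data structure beats $\sqrt{mn/\epsilon}$, even under computational differential privacy.

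Limiting adaptivity does help. We construct a stateless oracle that has error $\tilde O(nr^{3/2}/\epsilon)$ on *every* cut and is private against polynomially many queries made in $r$ rounds. We also prove a lower bound of $\tilde\Omega(\min\{nr^{3/2}/\epsilon,\sqrt{mn/\epsilon}\})$ for this setting. Both lower bounds are unconditional. For inverse-polynomial $\delta$, they are tight up to polylogarithmic factors.

## 1 Introduction

The owner of a social graph wants to let analysts measure how many links leave a group of users, without exposing any single link. Eliáš, Kapralov, Kulkarni and Lee [14] gave a polynomial-time $(\epsilon,\delta)$-differentially private mechanism for this task. On a graph with $n$ vertices and total weight at most $m$, it publishes a synthetic graph whose largest cut error is $O(\sqrt{mn/\epsilon}\log^2(n/\delta))$ in expectation. They also proved that additive error $\Omega(\sqrt{mn/\epsilon})$ is necessary.

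The attack behind this lower bound inspects the answers to all cuts, which no real analyst can do. The distinction matters. A server running private multiplicative weights [19, 18] answers polynomially many adaptively chosen cuts with error $\tilde O(\sqrt{m/\epsilon})$. However, that server must stay online and coordinate its answers across all analysts.

One might hope to get the same accuracy from independent replicas of a server, or from an obfuscated program that is published once. The known lower bounds for cuts exclude neither option. So we ask:

*Can a fixed function answer cut queries with error below $\sqrt{mn/\epsilon}$, if it only has to be private and accurate against efficient analysts?*

An *oracle mechanism* maps a graph to a random function $f:2^V\to\mathbb R$, which the analyst may then query. The function may contain secrets, including the graph itself, but it does not change between queries. Section 3 defines privacy and accuracy against a class of analysts.

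Throughout, $n$ exceeds an absolute constant, $0<\epsilon\le1$, and
$$n\le \epsilon m\le n^2 .$$
Outside this range, the bound $\sqrt{mn/\epsilon}$ is improved by outputting the empty graph or by adding noise to every pair.

Our first result determines the cost of the number of queries.

**Theorem 1.1.** *Let $\delta\le\epsilon/30$ and let $k$ exceed an absolute constant. If an oracle mechanism is $(\epsilon,\delta)$-private and $\alpha$-accurate against polynomial-time analysts making at most $k$ queries, then*
$$\alpha=\Omega\Big(\min\Big\{\frac{\sqrt k}{\epsilon},\ \sqrt{\frac{mn}{\epsilon}}\Big\}\Big).$$

Up to logarithms, independent Gaussian noise on each cut value attains the first term, and [14] attains the second. So no stateless mechanism substantially improves on the better of these two. Already $\epsilon mn$ queries force the same error as all $2^n$.

Computational differential privacy [23] requires the privacy inequality only for tests computed by polynomial-size circuits. Since our analysts are efficient, this relaxation does not help.

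**Corollary 1.2.** *Let $\delta\le\epsilon/30$. Suppose a computationally $(\epsilon,\delta)$-private mechanism publishes a polynomial-size circuit that, with probability at least $2/3$, approximates every cut within $\alpha$. Then $\alpha=\Omega(\sqrt{mn/\epsilon})$.*

The attack behind Theorem 1.1 is highly adaptive. The next example shows that adaptivity is needed.

**Theorem 1.3.** *For all $k,r\ge1$ and $0<\delta\le1/2$, there is an oracle mechanism that is $(\epsilon,\delta)$-private against all analysts making at most $k$ queries in at most $r$ rounds. With probability one, it answers every cut with error*
$$O\Big(\frac{n\,r^{3/2}}{\epsilon}\log\frac{kr}{\delta}\Big).$$
*Construction and each query take $O(rn^2)$ operations.*

For constant $\epsilon$ and $r$, and polynomial $k$ and $1/\delta$, this is purely additive error $\tilde O(n)$ on all cuts. The lower bound of [14] is $n^{3/2}$ for dense graphs. There is no contradiction, because our oracle is private only against a restricted analyst.

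Composition over $r$ rounds accounts for a factor $\sqrt r$. The remaining factor $r$ is also necessary.

**Theorem 1.4.** *Let $\delta\le\epsilon/n$ and $r\ge1$. If an oracle mechanism is $(\epsilon,\delta)$-private and $\alpha$-accurate against polynomial-time analysts using at most $r$ rounds, then*
$$\alpha=\Omega\Big(\min\Big\{\frac{n\,r^{3/2}}{\epsilon},\ \sqrt{\frac{mn}{\epsilon\log n}}\Big\}\Big).$$

Up to logarithms, then, the error of [14] can be improved against polynomial-time analysts exactly when they have fewer than $(\epsilon m/n)^{1/3}$ rounds. For constant $\epsilon$, this is the cube root of the average degree.

### 1.1 The results in context

**Private cuts.** Gupta, Roth and Ullman [18] studied both interactive and synthetic release. Blocki et al. [5] treated predetermined cuts. The additive lower bounds of [14] and of Liu, Upadhyay and Zou [22] use discrepancy and reconstruction, following Muthukrishnan and Nikolov [24]. When the output is an explicit graph, reconstruction can be made efficient by approximating the cut norm [1]. This is not available for an opaque program. Recent work obtains nearly linear additive error by allowing multiplicative error [15, 21]. All errors in this paper are purely additive.

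**State and adaptivity.** The closest earlier result is by Dwork, Naor and Vadhan [11]. They proved an exponential gap between the numbers of queries that stateless and stateful mechanisms can answer, using general counting queries. Cuts form a much smaller family. By Theorem 1.3, no attack with polynomially many queries and constantly many rounds can force cut error beyond $\tilde O(n/\epsilon)$.

Dinur and Nissim [10] observed that, on a random database, an oracle can defeat efficient reconstruction by giving a default answer unless that answer is far from the truth. Our example nests this idea $r$ times. It uses one independent copy of the data per round, as in sketch switching [3]. Adaptive attacks on the accuracy of linear sketches are due to Hardt and Woodruff [20]. Our attacks assume nothing about the form of $f$.

**Computational privacy.** This relaxation does not help for certain low-dimensional tasks [17]. Under cryptographic assumptions, it does help for specially constructed ones [7, 16]. The task in [16] has a circuit as its output, so Corollary 1.2 cannot be expected to follow from a general equivalence.

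## 2 Our techniques

Consider a bipartite graph with weight matrix $A$, and fix a sign vector $y$ on the right side. Cut queries then give a function $\phi(x)$ close to $\langle a,x\rangle$, where $a=Ay$. The gradient of its multilinear extension is a noisy copy of $a$. Privacy requires this noise to be large. But an analyst who follows the noise increases the error of the oracle, and the error is bounded. We must exploit this for an arbitrary $\phi$, and ensure that the analyst does not merely recover what it already knew.

**Few queries.** Draw two points from a product distribution, prefer slightly the one with larger error, and move the mean toward it. This update is a form of population-based incremental learning [2]. Its expected effect on the error is a sum of squares, so there is no second-order loss. Hence the gradient of the error is small on average along the walk. The analyst uses the graph only to bias its coins, and it does so too weakly to account for the reconstruction. We combine the different vectors $y$ with a Hadamard matrix, following Dwork and Yekhanin [13].

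**Few rounds.** By reweighting samples, one round of queries gives gradients throughout a small ball. This idea comes from parallel optimization [6, 9]. One round also covers a chain of such balls along a line. We point that line along the sum of the earlier gradients.

In each round, the analyst either increases $\phi$ substantially or finds gradients of norm about $\alpha/r$ that are nearly orthogonal to that sum. As in Blackwell's approachability argument [4], the average gradient then has norm about $\alpha/r^{3/2}$. Meanwhile the analyst tilts randomly ordered rows against their true values. This forces the average gradient to correlate with $a$, even on rows the analyst never uses. A fingerprinting test in the spirit of [8] then detects an edge.

## 3 Preliminaries

### 3.1 Oracles and analysts

Input graphs have vertex set $V=[n]$ and nonnegative integer weights summing to at most $m$. Two graphs are neighbors if their weight vectors are at $\ell_1$-distance one. We write $\operatorname{cut}_G(S)$ for the weight between $S$ and $V\setminus S$.

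An *analyst* is a randomized algorithm that queries $f$ and outputs a bit. As usual in differential privacy, it may have arbitrary information about the graph hard-wired. It uses $r$ *rounds* if its queries form $r$ batches, each chosen before any of its answers is seen. Running time counts arithmetic operations and biased coin flips.

**Definition 3.1.** *An oracle mechanism $M$ is $(\epsilon,\delta)$-private against a class of analysts if, for every $\mathcal D$ in the class and all neighbors $G,G'$,*
$$\Pr[\mathcal D^{M(G)}=1]\le e^\epsilon\Pr[\mathcal D^{M(G')}=1]+\delta .$$
*It is $\alpha$-accurate against the class if, for every such $\mathcal D$ and every $G$, with probability at least $2/3$ all answers received by $\mathcal D^{M(G)}$ are within $\alpha$ of the true cuts.*

This covers oracles that use fresh randomness on each query. We fix independent coins for each set $S$, which an analyst can simulate by caching answers.

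Put $b=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. If $G$ and $G'$ are at $\ell_1$-distance at most $tb$, iterating the definition gives
$$\Pr[\mathcal D^{M(G)}=1]\le e^t\Pr[\mathcal D^{M(G')}=1]+te^t\delta/\epsilon. \tag{1}$$

The *ideal run* of an analyst replaces each $f(S)$ by the nearest number within $\alpha$ of $\operatorname{cut}_G(S)$. For an $\alpha$-accurate mechanism, the real and ideal runs with the same randomness coincide with probability at least $2/3$.

### 3.2 Product distributions

Unmarked norms are Euclidean, and $z_+=\max\{z,0\}$. For $\mu\in[-1,1]^N$, let $\pi_\mu$ be the product distribution on $\{\pm1\}^N$ with mean $\mu$. We identify a function $\phi$ on $\{\pm1\}^N$ with its multilinear extension $\phi(\mu)=\mathbb E_{x\sim\pi_\mu}\phi(x)$. On $[-1,1]^N$, the extension and all its partial derivatives are bounded by $\|\phi\|_\infty$.

**Lemma 3.2.** *Let $\mu,\nu\in[-\frac12,\frac12]^N$ with $\|\mu-\nu\|\le\frac14$, and let $x\sim\pi_\nu$. The vector with coordinates*
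$$\phi(x)\,\frac{\pi_\mu(x)}{\pi_\nu(x)}\,\frac{x_i-\mu_i}{1-\mu_i^2}$$
*has mean $\nabla\phi(\mu)$ and expected squared norm at most $8N\|\phi\|_\infty^2$.*

*Proof.* The last factor equals $\partial\log\pi_\mu(x)/\partial\mu_i$, which gives the mean. This factor is at most $2$ in absolute value. The likelihood ratio has second moment
$$\prod_i\Big(1+\frac{(\mu_i-\nu_i)^2}{1-\nu_i^2}\Big)\le e^{1/12}\le2 .\qquad\square$$

### 3.3 From cuts to linear functions

Let $A$ be a nonnegative integer $N\times D$ matrix with $N+D\le n$. Let $G_A$ be the bipartite graph with weight matrix $bA$, padded with isolated vertices. For $x\in\{\pm1\}^N$ and $y\in\{\pm1\}^D$, let $S(x,y)$ be the set of vertices with sign $+1$. Its cut has weight $b\sum_{i,c}A_{ic}(1-x_iy_c)/2$. Define
$$\phi_y(x)=\big(f(S(-x,y))-f(S(x,y))\big)/b .$$
Evaluating $\phi_y$ takes two queries. In the ideal run on $G_A$,
$$|\phi_y(x)-\langle Ay,x\rangle|\le 4\alpha\epsilon\quad\text{for all }x. \tag{2}$$
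When $D$ is a power of two, $y_1,\dots,y_D$ denote the rows of the Sylvester–Hadamard matrix. They are orthogonal, and all except $y_1$ have coordinate sum zero.

## 4 Algorithm

Set $\sigma=2\sqrt{r\ln(3/\delta)}/\epsilon$ and $h=\sigma n\sqrt{\ln(16kr/\delta)}$.

> **Algorithm 1: Nested oracle**
>
> *Construction.* Store $G$ and $r$ independent noisy copies of it. Each copy adds independent $\mathcal N(0,\sigma^2)$ noise to the weight of every pair. Let $c_j(S)$ be the cut value in copy $j$.
>
> *Query $S$.* Set $f_{r+1}=\operatorname{cut}_G(S)$. For $j=r,\dots,1$, let $f_j$ be the point of $[f_{j+1}-2h,\,f_{j+1}+2h]$ nearest to $c_j(S)$. Return $f_1$.

The oracle does not know in which round a query is asked. We show that it behaves like a server that does.

*Proof of Theorem 1.3.* The error is always at most $2hr$, which gives the accuracy claim. The running time is immediate.

For privacy, consider a simulator that answers a query in round $t$ by setting $f_t=c_t(S)$ and running the recursion only for $j<t$. It uses nothing but the noisy copies. Together these form a Gaussian mechanism with $\ell_2$-sensitivity $\sqrt r$, so the simulated interaction is $(\epsilon,\delta/2)$-private [12, Theorem A.1].

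In the simulation, the queries of round $t$ depend only on the analyst's coins and on copies $1,\dots,t-1$. For such a query $S$ and any $j\ge t$, the difference $c_j(S)-\operatorname{cut}_G(S)$ is therefore a centered Gaussian given $S$, with variance at most $\sigma^2n^2/4$. There are at most $kr$ such differences. With probability at least $1-\delta/8$, all of them are at most $h$ in absolute value.

On this event, downward induction shows that the real oracle computes $f_j=c_j(S)$ for $j=r,\dots,t$. Its answer is then the simulator's answer. So, on every graph, the real and simulated interactions are within total variation distance $\delta/8$. The real interaction is private with parameters $\epsilon$ and $\delta/2+(1+e)\delta/8\le\delta$. $\square$

## 5 Lower bounds

### 5.1 The number of queries

The next procedure has oracle access to $\phi$. It is given a vector $a$, which we call the *hint*, and parameters $T$ and $\Lambda$. Write $\xi(x)=\phi(x)-\langle a,x\rangle$.

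> **Algorithm 2**
>
> Set $\mu_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $x,x'\sim\pi_{\mu_t}$ independently, and set $h_t=\frac12(\phi(x)-\phi(x'))(x-x')$.
> 2. Let $\rho$ be $(\xi(x)-\xi(x'))/(4\Lambda)$, clipped to $[-\frac12,\frac12]$.
> 3. Set $z=x$ with probability $(1+\rho)/2$, and $z=x'$ otherwise.
> 4. Set $\mu_{t+1}=\mu_t+(z-\mu_t)/N$.
>
> Return $\hat a=\frac1T\sum_th_t$.

**Lemma 5.1.** *If $\|\xi\|_\infty\le\beta\le\Lambda$, then*
$$\mathbb E\|\hat a-a\|^2\le\frac{12N\|a\|^2+36N\beta\Lambda}{T}+3\|a\|_4^2\sqrt{3T/N}.$$

*Proof.* Condition on the past and write $\mu=\mu_t$. For $S\subseteq[N]$, define
$$\xi_S(z)=\partial_S\xi(\mu)\prod_{i\in S}(z_i-\mu_i).$$
These functions are orthogonal under $\pi_\mu$. By multilinearity, $\xi(\mu+\eta(z-\mu))=\sum_S\eta^{|S|}\xi_S(z)$ for every $\eta$.

No clipping occurs, so the density of $z$ with respect to $\pi_\mu$ is
$$1+\frac{\xi(z)-\xi(\mu)}{4\Lambda}=1+\frac1{4\Lambda}\sum_{S\ne\emptyset}\xi_S(z). \tag{3}$$
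Let $g_t=\operatorname{Cov}_{\pi_\mu}(\xi(x),x)$. Its $i$-th coordinate is $(1-\mu_i^2)\partial_i\xi(\mu)$, whose square is at most $\mathbb E_{\pi_\mu}\xi_{\{i\}}^2$. Orthogonality gives
$$\mathbb E[\xi(\mu_{t+1})\mid\mu_t]-\xi(\mu_t)=\frac1{4\Lambda}\sum_{S\ne\emptyset}N^{-|S|}\,\mathbb E_{\pi_\mu}\xi_S^2\ \ge\ \frac{\|g_t\|^2}{4\Lambda N}.$$
Summing over $t$ and using $|\xi|\le\beta$, we obtain
$$\sum_t\mathbb E\|g_t\|^2\le8\beta\Lambda N. \tag{4}$$

Next we bound $\mu_t$. By (3), the increment $\mu_{t+1}-\mu_t$ equals $g_t/(4\Lambda N)$ plus a martingale difference of expected squared norm at most $1/N$. By (4) and Cauchy–Schwarz,
$$\mathbb E\|\mu_t\|^2\le2\cdot\frac{8T\beta\Lambda N}{16\Lambda^2N^2}+\frac{2T}N\le\frac{3T}N. \tag{5}$$

Finally, the conditional mean of $h_t$ is $\operatorname{Cov}_{\pi_\mu}(\phi(x),x)=a+g_t-q_t$, where $q_t(i)=a_i\mu_t(i)^2$. Its conditional expected squared norm is at most
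$$2N\operatorname{Var}_{\pi_\mu}\phi\le4N(\|a\|^2+\beta^2).$$
Also $\|q_t\|^2\le\sum_ia_i^2|\mu_t(i)|\le\|a\|_4^2\|\mu_t\|$.

Thus $\hat a-a$ is the sum of three terms: an average of martingale differences, the average of the $g_t$, and the average of the $-q_t$. Using (4) and (5), their expected squared norms are at most
$$\frac{4N(\|a\|^2+\beta^2)}T,\qquad\frac{8\beta\Lambda N}T,\qquad\|a\|_4^2\sqrt{3T/N}.$$
Three times the sum of these bounds gives the claim. $\square$

*Proof of Theorem 1.1.* Let $K=\min\{k,\epsilon mn\}$ and $N=\lfloor\frac12\min\{n,\sqrt K\}\rfloor$. Let $D$ be the largest power of two not exceeding $\max\{1,K/(2n^2)\}$. Then $N+D\le n$, $bND\le m$, and $N^2D=\Theta(K)$. With $c=10^{-6}$, set
$$T=\lfloor c^2N^2\rfloor,\qquad\Lambda=\lceil10\sqrt{TD}\rceil,\qquad\beta=c\sqrt{TD}.$$
It suffices to derive a contradiction from $8\alpha\epsilon\le\beta$.

*Reconstruction.* Encode a sign matrix $\Sigma\in\{\pm1\}^{N\times D}$ by the graph $G_A$ with $A_{il}=(1+\Sigma_{il})/2$. The analyst holds a sign matrix $H$. For each $j\le D$, it runs Algorithm 2 with hint $Hy_j$ on the function
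$$x\mapsto2\phi_{y_j}(x)-\langle\mathbf 1,x\rangle\langle\mathbf 1,y_j\rangle ,$$
and obtains $\hat a_j$. It then computes the entrywise sign $\hat\Sigma$ of $\frac1D\sum_j\hat a_jy_j^\top$. This takes $4TD\le k$ queries and polynomial time. By orthogonality of the $y_j$, the Hamming distance satisfies
$$\operatorname{dist}(\hat\Sigma,\Sigma)\le\frac1D\sum_j\|\hat a_j-\Sigma y_j\|^2 .$$

Let $\Sigma$ be uniform and $H=\Sigma$. Then $\mathbb E\|\Sigma y_j\|^2=ND$ and $\mathbb E\|\Sigma y_j\|_4^4\le3ND^2$. By (2), Lemma 5.1 applies in the ideal run and gives
$$\frac{\mathbb E\operatorname{dist}(\hat\Sigma,\Sigma)}{ND}\le\frac{12N}T+\frac{36\beta\Lambda}{TD}+\frac{9\sqrt T}N\le10^{-3}$$
when $N$ is large. By Markov's inequality, the distance is at most $ND/100$ with probability at least $0.9$ in the ideal run. In the real run this probability is at least $1/2$.

*The hint has little influence.* Fix any $f$ and change one entry of $H$. The hint enters only through the $TD$ coins of step 3. Given the same history, each coin's probability changes by at most $1/(2\Lambda)$ and stays in $[\frac14,\frac34]$. Each coin therefore contributes at most $4/(3\Lambda^2)$ to the relative entropy between the two runs. By the chain rule and Pinsker's inequality, the law of $\hat\Sigma$ changes by at most $\sqrt{2TD/(3\Lambda^2)}<0.1$ in total variation.

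*Contradiction.* Let $P_{\Sigma,H}$ be the law of $\hat\Sigma$ in the real run. For an entry $q$, let $\Sigma'$ be $\Sigma$ with that entry flipped. Let $\mathcal E_{\Sigma,q}$ be the event that $\hat\Sigma_q=\Sigma_q$ and $\operatorname{dist}(\hat\Sigma,\Sigma)\le ND/100$. An analyst can test this event in polynomial time. We change first the hint, and then the graph using (1) with $t=1$:
$$P_{\Sigma,\Sigma}(\mathcal E_{\Sigma,q})\le P_{\Sigma,\Sigma'}(\mathcal E_{\Sigma,q})+0.1\le e\,P_{\Sigma',\Sigma'}(\mathcal E_{\Sigma,q})+0.2 .$$

Average over uniform $\Sigma$ and $q$. The left side is at least $0.99/2$. On the right, $q$ is independent of $(\Sigma',\hat\Sigma)$. The event requires these matrices to differ in at most $ND/100+1$ entries, one of which is $q$. So its probability is at most $0.02$. We get $0.495\le0.02e+0.2$, which is false. $\square$

*Proof of Corollary 1.2.* Let $f$ be the function computed by the published circuit, and take $k=\lceil\epsilon mn\rceil$. The analysts above use only rational numbers of polynomial bit length. A polynomial-size circuit can therefore simulate each of them, including its queries, up to statistical error $2^{-n}$. The final inequality has enough slack to absorb this error. $\square$

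### 5.2 The number of rounds

Let $\gamma>0$ be a sufficiently small absolute constant, and take $n$ large in terms of $\gamma$. Constants in $O(\cdot)$ do not depend on $\gamma$. Let $N$ be the power of two in $(n/4,n/2]$, and set
$$d=\max\{1,\lfloor\gamma^4\epsilon m/n\rfloor\},\qquad R=\min\big\{r,\ \max\{1,\lfloor(d/\ln n)^{1/3}\rfloor\}\big\},$$
$$B=\lfloor N/(2R)\rfloor,\quad T=RB,\quad\kappa=\gamma R^{3/2}/d,\quad\lambda=4\kappa Bd,\quad\beta=\gamma^2NR^{3/2},\quad J=n^4 .$$
These parameters satisfy
$$d\le4\gamma^4N,\qquad N/4\le T\le N/2,\qquad\gamma N\sqrt R\le\lambda\le2\gamma N\sqrt R. \tag{6}$$
The quantity $\beta/\epsilon$ is at least a constant times the bound in Theorem 1.4. So we assume $4\alpha\epsilon\le\beta$ and seek a contradiction.

For $i\le N$ and $l\le d$, choose $c_{il}\in[N]$ independently and uniformly. Let $A_{ic}$ count the indices $l$ with $c_{il}=c$. The graph $G_A$ has total weight $bNd\le m$.

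Independently, choose a uniformly random ordering $i_1,\dots,i_N$ of the rows. The analyst knows the rows $i_1,\dots,i_T$ of $A$, which we split into $R$ consecutive batches of size $B$. It is given nothing about the contents of the remaining rows $U=\{i_{T+1},\dots,i_N\}$.

Fix $y=y_j$ with $j\ge2$, and put $a=Ay$. The coordinates of $a$ are independent sums of $d$ uniform signs. Define $\Phi(w)=8\phi_y(w/8)$ on $[-4,4]^N$. In the ideal run, (2) gives
$$|\Phi(w)-\langle a,w\rangle|\le8\beta. \tag{7}$$
In that run we also have $\|\phi_y\|_\infty\le n^2$, so the Hessian of $\Phi$ has operator norm at most $n^3$.

The following procedure works at the point $u+\theta$. The vector $u$ collects ascent *moves*, and $\theta$ collects *tilts* of single rows.

> **Algorithm 3**
>
> Set $u=\theta=p=0$. In each of $R$ rounds:
>
> 1. Let $v=p/\|p\|$, or $v=0$ if $p=0$. The *active* rows for this round are $I=\{i:|u_i|\le1,\ |v_i|\le R^{-1/2}\}$. Let $v_I$ be $v$ with the other coordinates set to zero. Write $\|g\|_*^2=\|g\|^2+R\langle g,v\rangle^2$.
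> 2. For each step $s$ of the current batch, in order:
>    - (a) If $J$ moves have been made in this round, set $g_s=0$ and go to the next step.
>    - (b) Estimate $\nabla\Phi(u+\theta)$, set the coordinates outside $I$ to zero, and call the result $g$.
>    - (c) If $\|g\|_*>\lambda$, make the move $u\leftarrow u+\dfrac{g+R\langle g,v\rangle v_I}{J\|g\|_*}$ and return to (a).
>    - (d) Otherwise set $g_s=g$. If $i_s\in I$, tilt it by setting $\theta_{i_s}=-\kappa a_{i_s}$, clipped to $[-1,1]$.
> 3. Add to $p$ the average of the $B$ vectors $g_s$ of this round.
>
> Return $\hat a=p/R=\frac1T\sum_{s\le T}g_s$.

**Lemma 5.2.** *For every oracle, the following hold.*

1. *At all times, $u+\theta\in[-4,4]^N$ and $\|u\|^2\le2R^3$.*
2. *At most $3R^3$ rows are ever inactive.*
3. *$\|\hat a\|\le4\gamma N$.*

*Proof.* A move is a vector of norm at most $1/J$ plus a multiple of $v_I$ with coefficient at most $\sqrt R/J$ in absolute value. By Cauchy–Schwarz, its length is at most $\sqrt{2R}/J$. In one round, $u$ therefore travels distance at most $\sqrt{2R}$. Each active coordinate changes by at most $2$, and inactive coordinates do not change. This gives $|u_i|\le3$ and proves the first claim.

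A row with $|u_i|>1$ at the start of a round never moves again, so there are at most $2R^3$ such rows. In each round, at most $R$ rows have $|v_i|>R^{-1/2}$. This proves the second claim.

The vector $\bar g$ added in step 3 has $\|\bar g\|\le\lambda$ and $|\langle\bar g,v\rangle|\le\lambda/\sqrt R$. Hence
$$\|p+\bar g\|^2\le(\|p\|+\lambda/\sqrt R)^2+\lambda^2 .$$
By induction, $\|p\|\le\lambda(t/\sqrt R+\sqrt t)$ after $t$ rounds. So $\|\hat a\|\le2\lambda/\sqrt R\le4\gamma N$. $\square$

**Lemma 5.3.** *Algorithm 3 can be implemented in polynomial time with one batch of queries per round, so that the following hold.*

1. *In the ideal run, with probability at least $1-n^{-10}$, every gradient estimate has Euclidean error at most $\gamma$.*
2. *Given $A$, $f$ and the analyst's coins, $g_s$ depends on the ordering only through $i_1,\dots,i_{s-1}$.*

*Proof.* Let $u^0$ be the value of $u$ at the start of a round. If an estimate is requested at step $s$, then all earlier active rows of the batch have been tilted. The value $\theta^{(s)}$ of $\theta$ at that moment is thus known when the round starts. Moreover, $u+\theta$ is within distance $2$ of one of the centers
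$$u^0+\theta^{(s)}+zv_I\in[-4,4]^N,\qquad z\in\mathbb Z,\quad|z|\le\sqrt R .$$

A round requests at most $J+B$ estimates. For each possible request number, each step $s$, and each center $w$ of that step, draw a separate polynomial-size sample from $\pi_{w/8}$. Evaluate $\phi_y$ on all these samples in one batch of queries.

To serve a request, average the estimator of Lemma 3.2 over the sample reserved for that request number, that step and the nearest center. This sample has not been used before, so Chebyshev's inequality and a union bound give the first claim. Generate each sample from its own coins. The samples used up to step $s$ then involve only $i_1,\dots,i_{s-1}$, which gives the second claim. $\square$

The output is short by Lemma 5.2. We now show that it nevertheless correlates with the unknown rows.

**Lemma 5.4.** *In the ideal run,*
$$\mathbb E\Big(\frac d3-\frac1{|U|}\sum_{i\in U}a_i\hat a_i\Big)_+=O(\gamma d).$$

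*Proof.* Let $\ell=6d/R^{3/2}$. Call the run *good* if all of the following hold:

- every gradient estimate has error at most $\gamma$;
- $\|a\|_\infty\le\ell$ and $\|a\|^2\le2Nd$;
- in each batch, the sum of the $a_i^2$ lies in $[Bd/2,\,2Bd]$.

The bound on $\|a\|_\infty$ is automatic if $R=1$. Otherwise it follows from Hoeffding's inequality, since $\ell^2/(2d)\ge18\ln n$. The sums of squares concentrate by Bernstein's inequality, since the variables $a_i^2/d$ are subexponential with mean one and $B=\Omega(n^{2/3})$. So the run is good with probability $1-O(n^{-10})$.

Write $Z_s(i)=a_ig_s(i)$. Always $|Z_s(i)|\le d\lambda\le dn^2$, so events of probability $O(n^{-10})$ contribute $o(d)$ to the expectations below.

*Known rows.* Consider a good run. No tilt is clipped, because $\kappa\ell=6\gamma\le1$. A move has inner product $\|g\|_*/J>\lambda/J$ with $g$, is supported on $I$, and has length at most $\sqrt{2R}/J$. It therefore increases $\Phi$ by at least
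$$\frac\lambda J-\frac{\gamma\sqrt{2R}}J-\frac{n^3R}{J^2}\ge\frac\lambda{2J}.$$
By multilinearity, a tilt at step $s$ changes $\Phi$ by $-\kappa Z_s(i_s)$, up to an error of $\kappa\gamma d$. At steps without a tilt, $Z_s(i_s)=0$.

Let $E$ be the number of rounds that use all $J$ moves. At the end of the run,
$$\Phi(u+\theta)-\Phi(0)\ge\frac{\lambda E}2-\kappa\sum_sZ_s(i_s)-\kappa\gamma Td. \tag{8}$$

A known row is tilted unless it is inactive or belongs to one of these $E$ rounds. So the sum of $a_i^2$ over tilted rows is at least $Td/2-2BdE-3R^3\ell^2$. Here $3R^3\ell^2=108d^2$. By (7),
$$\Phi(u+\theta)-\Phi(0)\le16\beta+\|a\|\|u\|-\kappa\Big(\frac{Td}2-2BdE-108d^2\Big). \tag{9}$$

The terms containing $E$ in (8) and (9) cancel, because $\lambda=4\kappa Bd$. By (6) and Lemma 5.2,
$$\beta/\kappa=\gamma Nd,\qquad\|a\|\|u\|/\kappa\le4\gamma Nd,\qquad d^2\le4\gamma^4Nd .$$
For small $\gamma$, every good run thus satisfies
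$$\frac1T\sum_sZ_s(i_s)\ge\frac d2-O(\gamma d)\ge\frac d3. \tag{10}$$

*Unknown rows.* Fix $A$ with $\|a\|_\infty\le\ell$, and fix $f$ and the coins. By Lemma 5.3, the function $Z_s$ is determined by $i_1,\dots,i_{s-1}$. It satisfies $\sum_iZ_s(i)^2\le\ell^2\lambda^2$.

Let $\bar Z_s$ be the mean of $Z_s$ over $U_s=\{i_s,\dots,i_N\}$. Its variance over $U_s$ is at most $2\ell^2\lambda^2/N$. Given the earlier indices, $i_s$ is uniform in $U_s$. So $\sum_s(Z_s(i_s)-\bar Z_s)$ is a sum of martingale differences, and its second moment is at most $\ell^2\lambda^2$.

Under the same conditioning, $U$ is a uniform subset of $U_s$ of size at least $N/2$. So the mean of $Z_s$ over $U$ differs from $\bar Z_s$ by at most $2\ell\lambda/N$ in expectation. Summing over $s$ gives
$$\mathbb E\Big|\frac1T\sum_sZ_s(i_s)-\frac1{|U|}\sum_{i\in U}a_i\hat a_i\Big|\le\frac{2\ell\lambda}T\le96\gamma d .$$
Together with (10), this proves the lemma. $\square$

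*Proof of Theorem 1.4.* Run Algorithm 3 in parallel for $y_2,\dots,y_N$, with the same ordering of the rows. This uses $R\le r$ rounds. From the outputs $\hat a^2,\dots,\hat a^N$, compute the scores
$$X(i,c)=\frac1{N-1}\sum_{j=2}^N\hat a^j_i\,y_j(c).$$
For every oracle, Lemma 5.2 and the orthogonality of the $y_j$ give
$$|X(i,c)|\le4\gamma N,\qquad\frac1{|U|N}\sum_{i\in U}\sum_{c\le N}X(i,c)^2\le\frac{16\gamma^2N^2}{(N-1)|U|}\le64\gamma^2. \tag{11}$$

Let $Y$ be the average of $X(i,c_{il})$ over $i\in U$ and $l\le d$. Since $\sum_ly_j(c_{il})=(Ay_j)_i$, Lemma 5.4 and convexity give $\mathbb E(\frac13-Y)_+=O(\gamma)$ in the ideal run. For small $\gamma$, we therefore have $Y\ge\frac14$ with probability at least $0.9$ in the ideal run, and with probability at least $\frac12$ in the real run.

Choose $i\in U$ and $l\le d$ uniformly, and put $c=c_{il}$. By Jensen's inequality, the real run on $G_A$ satisfies
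$$\mathbb E\,X(i,c)_+\ge\mathbb E\,Y_+\ge\tfrac18 .$$

Now obtain $A'$ from $A$ by resampling $c_{il}$, while $c$ keeps its old value. The known rows are unchanged, so the same analyst can be run on $G_{A'}$. In that run, $c$ is uniform and independent of $i$ and of all the scores, and $i$ is uniform in $U$ given the scores. Write $\mathbb E'$ for expectation in this run. By (11), $\mathbb E'|X(i,c)|\le8\gamma$.

The graphs $G_A$ and $G_{A'}$ are at $\ell_1$-distance at most $2b$. Fix $A$, $A'$, the ordering, $i$ and $c$, and apply (1) with $t=2$ to the analyst that tests whether $X(i,c)>\tau$. Integrate over $0\le\tau\le4\gamma N$ and average over the fixed variables. Since $\delta\le\epsilon/n$, we obtain
$$\frac18\le\mathbb E\,X(i,c)_+\le e^2\cdot8\gamma+4\gamma N\cdot\frac{2e^2\delta}\epsilon\le12e^2\gamma .$$
This is false for small $\gamma$. $\square$

## 6 Open problems

Our two lower bounds use different attacks. The first has the optimal number of queries but many rounds. The second has the optimal number of rounds but a large polynomial number of queries. If both resources are limited, is the best error still $\min\{\sqrt k/\epsilon,\ nr^{3/2}/\epsilon,\ \sqrt{mn/\epsilon}\}$ up to logarithms?

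Algorithm 1 stores the input graph, so its privacy depends on access through queries. Can cryptography turn it into a published program that is private against analysts of bounded parallel running time?
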